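# At Low Rates, Every Channel-Independent Decoder Is Suboptimal for the Typical Random Code on Almost Every Channel with at Least Three Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamir and Merhav have asserted that the maximum mutual information (MMI) decoder attains the maximum likelihood (ML) exponents of the typical random code (TRC) and of the expurgated code on every discrete memoryless channel. We prove a converse that contradicts both assertions.

Fix a positive rate, a composition, an output alphabet with $|\mathcal Y|\ge3$, and any decoder that may depend on the codebook but not on the channel. Consider the channels with positive transition probabilities whose TRC exponent exceeds the random coding exponent. Those on which the decoder attains the TRC exponent form a Lebesgue null set, of Hausdorff codimension at least $|\mathcal Y|-2$. Those on which it loses at most $\epsilon$ have volume $O(\epsilon^{(|\mathcal Y|-2)/2})$ in each compact subset. Both bounds are tight for binary inputs.

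The same bounds hold for the expurgated exponent, where it exceeds the random coding exponent, for random codes and random Gilbert–Varshamov codes after any channel-independent expurgation that keeps a constant fraction of the codewords. For metric decoders such as MMI, the expurgation may depend on the channel. Finally, for the same alphabets, any fixed sequence of codes and decoders with a growing number of messages misses the zero-rate reliability on almost every channel.

## 1 Introduction

For a random codebook $\mathcal C_n$ of rate $R$, used over a channel $W$ with maximum likelihood (ML) decoding, the typical random code (TRC) exponent is
$$E_{\rm trc}(R,W)=\lim_{n\to\infty}-\tfrac1n\mathbb E[\log P_{\rm e}(\mathcal C_n,W)].\tag{1}$$
Barg and Forney [1] found it for the binary symmetric channel. Merhav [12] found it for fixed-composition codes over a general discrete memoryless channel (DMC). Like the expurgated exponent, it exceeds the random coding exponent at low rates.

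Csiszár and Körner [5, Theorem 10.2] showed that the maximum mutual information (MMI) decoder attains the random coding exponent without knowing the channel. In [4] they asked for which channels it also attains the expurgated exponent. Tamir and Merhav [16] asserted that it attains both the TRC and the expurgated exponents on every DMC, and their journal version [17] asserts this for a stochastic mutual information decoder. They also conjectured in [16] that random Gilbert–Varshamov (RGV) codes [15] attain the expurgated exponent when neither terminal knows the channel.

Negative results in this area have taken the form of particular examples. Huleihel, Weinberger and Merhav [7] showed in this way that erasure/list exponents are not universally attainable. Closest to our work, Moeini, Dalai and Guillén i Fàbregas [13] constructed a family of DMCs on which MMI decoding misses the expurgated exponent, and on which no single code sequence attains it, even at rate zero. (We cite [13] from memory, and no proof below uses it.) Such examples leave open whether a well-chosen decoder could be optimal on most channels, or at least near a given channel.

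We show that it cannot, provided that there are at least three output letters. Whatever the decoder, it misses the TRC exponent on almost every channel for which that exponent exceeds the random coding exponent. Thus, up to a null set of channels, the theorem of Csiszár and Körner already covers every case in which universal decoding of the TRC is possible. We also bound the dimension of the exceptional set. For binary inputs, the bound is attained by an ML decoder tuned to one fixed channel.

Our second result is the corresponding converse for expurgated random codes and RGV codes. It covers all decoders when the expurgation is independent of the channel, and metric decoders when it is not. These two results disprove both theorems of [16], their counterparts in [17], and the RGV conjecture. Our third result is an almost-everywhere converse for arbitrary codes at rate zero.

Section 2 fixes notation, and Section 3 gives the model and background. Section 4 states the results. Section 5 proves Theorem 1, and the appendices contain the remaining proofs.

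## 2 Notation Conventions

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, with at least two letters each. Logarithms are natural, and $[t]_+=\max\{t,0\}$. The joint type of $(\mathbf x,\mathbf x')$ is $\hat P_{\mathbf x\mathbf x'}$, and $\mathcal T(Q_n)$ is the type class of $Q_n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

Let $\mathcal W$ be the set of channels whose transition probabilities are all positive, and put
$$N=|\mathcal X|(|\mathcal Y|-1),\qquad \nu=|\mathcal Y|-2.$$
The set $\mathcal W$ has dimension $N$. We write ${\rm vol}$ for its outer Lebesgue measure, normalized so that ${\rm vol}(\mathcal W)=1$, and $\dim_{\rm H}$ for Hausdorff dimension.

For a distribution $Q$ on $\mathcal X$, let $\mathcal P(Q)$ be the set of distributions on $\mathcal X^2$ with both marginals equal to $Q$. The mutual information of $P\in\mathcal P(Q)$ is $I(P)=2H(Q)-H(P)$. The Bhattacharyya distance and its average are
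$$d_W(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')},\qquad d_W(P)=\sum_{x,x'}P(x,x')d_W(x,x').$$

## 3 Problem Setting and Background

### 3.1 Problem Setting

Fix a rate $R>0$, a distribution $Q$ of full support, and types $Q_n\to Q$. Dependence on $Q$ is suppressed. In the *fixed-composition ensemble*, $M=\lceil e^{nR}\rceil$ codewords are drawn independently and uniformly from $\mathcal T(Q_n)$.

A *decoder* $\phi$ selects message $m$ with probability $\phi(m|\mathbf y,\mathcal C_n)$, and may also declare an error. It may depend arbitrarily on $n$, $Q$, $R$ and the codebook, but not on the channel in use. Its error probabilities are
$$P_{{\rm e}|m}(\mathcal C_n,W)=\sum_{\mathbf y}W(\mathbf y|\mathbf x_m)[1-\phi(m|\mathbf y,\mathcal C_n)],\qquad P_{\rm e}=\frac1{|\mathcal C_n|}\sum_mP_{{\rm e}|m}.\tag{2}$$
Its TRC exponent for the fixed-composition ensemble is
$$E^\phi_{\rm trc}(R,W)=\liminf_{n\to\infty}-\tfrac1n\mathbb E[\log P_{\rm e}(\mathcal C_n,W)].\tag{3}$$

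We call $\phi$ a *metric decoder* if there are fixed functions $g_n$ of the joint type such that $\phi(m|\mathbf y,\mathcal C_n)\le\frac12$ whenever $g_n(\hat P_{\mathbf x_{m'}\mathbf y})\ge g_n(\hat P_{\mathbf x_m\mathbf y})$ for some $m'\ne m$. This includes MMI decoding, with ties broken uniformly or counted as errors. It also includes every decoder that selects $m$ with probability proportional to $\exp\{ng(\hat P_{\mathbf x_m\mathbf y})\}$, such as that of [17].

### 3.2 Background

Let $E_{\rm r}(R,W)$ be the fixed-composition random coding exponent. For $r\ge0$, define
$$\Delta(r,W)=\min_{P\in\mathcal P(Q):\,I(P)\le r}d_W(P).\tag{4}$$
The Csiszár–Körner–Marton expurgated exponent is
$$E_{\rm ex}(R,W)=\min_{P\in\mathcal P(Q):\,I(P)\le R}\{d_W(P)+I(P)-R\}.\tag{5}$$
The ML expurgated exponent used in [16] is at least as large as (5) [12, Section 4], so a converse for (5) applies to it too.

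Let $R_{\rm x}(W)$ be the mutual information of the unique minimizer of $d_W(P)+I(P)$ over $\mathcal P(Q)$, and set
$$\mathcal W_r=\{W\in\mathcal W:\ R_{\rm x}(W)>r\}.\tag{6}$$
The following essentially standard facts are verified in Appendix A.

**Lemma 1.** *Let $r\ge0$, $R>0$ and $W\in\mathcal W$.*

*(a) The set $\mathcal W_r$ is open, and $\mathcal W_0$ consists of the channels in $\mathcal W$ whose rows are not all equal.*

*(b) On $\mathcal W_r$, the minimizer $P$ in (4) is unique and continuous in $W$. It satisfies $I(P)=r$ and*
$$P(x,x')=a_xa_{x'}e^{-\beta d_W(x,x')}\quad\text{for some } a_x>0,\ 0\le\beta<1.\tag{7}$$

*(c) If $W\in\mathcal W_R$, then $E_{\rm ex}(R,W)=\Delta(R,W)>E_{\rm r}(R,W)$. Otherwise $E_{\rm ex}(R,W)\le E_{\rm r}(R,W)$.*

*(d) If $W\in\mathcal W_{2R}$, then $E_{\rm trc}(R,W)=\Delta(2R,W)+R>E_{\rm r}(R,W)$. Otherwise $E_{\rm trc}(R,W)=E_{\rm r}(R,W)$.*

For a distribution $T$ of $(X,X',Y)$, define
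$$D_1(T,W)=\mathbb E_T\log\frac{T(Y|X,X')}{W(Y|X)},\qquad D_2(T,W')=\mathbb E_T\log\frac{T(Y|X,X')}{W'(Y|X')}.$$
Nonnegativity of divergence gives, for $s\in[0,1]$,
$$\min_{T:\,T_{XX'}=P}\{sD_1(T,W)+(1-s)D_2(T,W')\}=-\sum_{x,x'}P(x,x')\log\sum_yW(y|x)^sW'(y|x')^{1-s}.\tag{8}$$
For $W'=W$ and $s=\frac12$, this says that $\frac12(D_1+D_2)\ge d_W(P)$. If $P$ is also symmetric, the minimizer has $D_1=D_2=d_W(P)$.

## 4 Main Results

### 4.1 Typical Random Codes

Outside $\mathcal W_{2R}$, the MMI decoder is optimal for the TRC, by Lemma 1(d), Jensen's inequality and the theorem of Csiszár and Körner. Our main result concerns the remaining channels.

**Theorem 1.** *Let $|\mathcal Y|\ge3$ and $R>0$. For any decoder $\phi$ and $\epsilon\ge0$, let*
$$S_\epsilon=\{W\in\mathcal W_{2R}:\ E^\phi_{\rm trc}(R,W)\ge E_{\rm trc}(R,W)-\epsilon\}.\tag{9}$$
*Then, for every compact $K\subset\mathcal W_{2R}$,*
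$$\dim_{\rm H}S_0\le N-\nu,\qquad {\rm vol}(S_\epsilon\cap K)\le c_K\,\epsilon^{\nu/2},\tag{10}$$
*where $c_K$ depends only on $K$, $Q$ and $R$. In particular, $E^\phi_{\rm trc}(R,W)<E_{\rm trc}(R,W)$ for almost every $W\in\mathcal W_{2R}$.*

Hence, for each $R>0$ and almost every $W$, MMI decoding is optimal for the TRC if and only if $R\ge R_{\rm x}(W)/2$.

A fixed amount of side information does not remove the loss. A receiver that is told $b$ bits about the channel uses one of $2^b$ decoders. If it loses at most $\epsilon$ throughout $K$, then (10) gives $\epsilon\ge({\rm vol}(K)/c_K)^{2/\nu}2^{-2b/\nu}$.

Both bounds in (10) are tight for binary inputs, as Appendix E shows.

**Proposition 1.** *Let $|\mathcal X|=2$, $|\mathcal Y|\ge2$ and $W_0\in\mathcal W_{2R}$, and let $\phi$ be the ML decoder of $W_0$. Then the set $S_0$ of (9) contains a smooth manifold through $W_0$ of dimension $|\mathcal Y|=N-\nu$. For every compact neighborhood $K\subset\mathcal W_{2R}$ of $W_0$, there is $c>0$ such that ${\rm vol}(S_\epsilon\cap K)\ge c\,\epsilon^{\nu/2}$ for all small $\epsilon>0$.*

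Taking $|\mathcal X|=|\mathcal Y|=2$ shows that the almost-everywhere conclusion of Theorem 1 can fail with two outputs. We do not settle the case $|\mathcal Y|=2<|\mathcal X|$, nor the tightness of (10) for larger input alphabets.

The argument of [16] breaks at the inequality $\Psi\le\Lambda$ of its Lemma 2. For a uniform binary $X$ and $X'=1-X$, the informations $I(X;Y)$ and $I(X';Y)$ always agree. Thus $\Lambda=0$, whereas $\Psi\ge d_W(0,1)$. In Appendix C of [16], the stationary point of $\sum_y(V'(y|x')/W(y|x'))^{s\mu}$ is taken to be its maximum over $V'$. For $s\mu>1$ it is the minimum.

### 4.2 Expurgated Codes

Call an ensemble *admissible* if its $M$ codewords are drawn successively from $\mathcal T(Q_n)$, and each value has conditional probability at most $2/|\mathcal T(Q_n)|$ given the earlier codewords. The fixed-composition ensemble is admissible. So is every RGV ensemble for large $n$, since each of its codewords is uniform on a fraction at least $1-e^{-n\delta}$ of the type class, for some $\delta>0$ [15, Lemma 1].

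An *expurgation* is any sequence of subcodes $\mathcal C'_n\subseteq\mathcal C_n$ with $\liminf|\mathcal C'_n|/M>0$. We ask when
$$\liminf_{n\to\infty}-\tfrac1n\log P_{\rm e}(\mathcal C'_n,W)\ge E_{\rm ex}(R,W)-\epsilon.\tag{11}$$

**Theorem 2.** *Let $|\mathcal Y|\ge3$ and $R>0$, and draw $\{\mathcal C_n\}$ from an admissible ensemble. With probability one, (10) holds for all compact $K\subset\mathcal W_R$ in each of the following cases.*

*(a) The expurgation and the decoder are arbitrary but fixed, and $S_\epsilon$ is the set of $W\in\mathcal W_R$ satisfying (11).*

*(b) The decoder is a fixed metric decoder, and $S_\epsilon$ is the set of $W\in\mathcal W_R$ for which some expurgation, possibly depending on $W$, satisfies (11).*

The proof is in Appendix C. Part (a) disproves the RGV conjecture. Part (b) is the setting of [16, Theorem 2]. For expurgated random codes and $|\mathcal Y|\ge3$, it answers the question of [4] up to a null set: MMI decoding attains $E_{\rm ex}$ exactly when $E_{\rm ex}\le E_{\rm r}$. The decoder is restricted in (b) because a subcode chosen with knowledge of $W$ can itself describe $W$ to a general decoder.

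### 4.3 Arbitrary Codes

The zero-rate reliability of $W\in\mathcal W$ is $E(0^+,W)=\max_Qd_W(Q\times Q)$, the maximum being over all input distributions [14]. The next theorem, proved in Appendix D, assumes no ensemble and no composition.

**Theorem 3.** *Let $|\mathcal Y|\ge3$. For every $\eta>0$ there is $\epsilon>0$ such that, for every sequence of codes with $|\mathcal C_n|\to\infty$ and every decoder,*
$${\rm vol}\Big\{W\in\mathcal W:\ \liminf_{n\to\infty}-\tfrac1n\log P_{\rm e}(\mathcal C_n,W)\ge E(0^+,W)-\epsilon\Big\}\le\eta.\tag{12}$$

Thus no family of positive volume admits universal attainment of $E(0^+,W)$. Also, $E_{\rm ex}(R,W)$, optimized over $Q$, tends to $E(0^+,W)$ as $R\to0$. The largest volume on which one rate-$R$ scheme attains this optimized exponent therefore tends to zero with $R$.

## 5 Proof of Theorem 1

A decoder that serves two channels must distinguish one codeword sent over the first from another codeword sent over the second. The following form of Blahut's testing bound [2] limits how well it can do so.

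**Lemma 2.** *Fix $W,W'\in\mathcal W$, a distribution $T$, and $\delta>0$. There is $\tau>0$ such that, for all large $n$, all codes and decoders, and all $m\ne m'$ with $\|\hat P_{\mathbf x_m\mathbf x_{m'}}-T_{XX'}\|\le\tau$,*
$$P_{{\rm e}|m}(\mathcal C_n,W)\ge e^{-n[D_1(T,W)+\delta]}\quad\text{or}\quad P_{{\rm e}|m'}(\mathcal C_n,W')\ge e^{-n[D_2(T,W')+\delta]}.$$

*Proof.* Round $\hat P_{\mathbf x_m\mathbf x_{m'}}\times T_{Y|XX'}$ to a joint type $T_n$ with the same $XX'$-marginal. Let $\mathcal A$ be the set of $\mathbf y$ for which $(\mathbf x_m,\mathbf x_{m'},\mathbf y)$ has type $T_n$. Both $W(\cdot|\mathbf x_m)$ and $W'(\cdot|\mathbf x_{m'})$ are constant on $\mathcal A$. For small $\tau$ and large $n$, they give $\mathcal A$ probabilities at least $2e^{-n(D_1+\delta)}$ and $2e^{-n(D_2+\delta)}$, respectively. Averaged over $\mathcal A$, one of the two messages is selected with probability at most $\frac12$. ∎

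An *$(r,\epsilon)$-conflict* for $(W,W')$ is a distribution $T$ with $T_{XX'}\in\mathcal P(Q)$, $I(T_{XX'})\le r$, and
$$D_1(T,W)<\Delta(r,W)-\epsilon,\qquad D_2(T,W')<\Delta(r,W')-\epsilon.\tag{13}$$
A set of channels is *$(r,\epsilon)$-compatible* if no pair of its members has such a conflict. The central step, proved in Appendix B, is that compatible sets are small.

**Lemma 3.** *Let $|\mathcal Y|\ge3$ and $r\ge0$. Every $(r,0)$-compatible subset of $\mathcal W_r$ has Hausdorff dimension at most $N-\nu$. For each compact $K\subset\mathcal W_r$, there is $c_K$ such that every $(r,\epsilon)$-compatible subset of $K$ has volume at most $c_K\epsilon^{\nu/2}$.*

To see the mechanism, regard the rows of $\sqrt W$ as vectors. Applying $I+B$ and $I-B$ to them, for a small symmetric matrix $B$, produces two channels. We find a $\nu$-dimensional space of matrices $B$ for which the two ML exponents are jointly too large for the test in Lemma 2. The argument uses the inequality $\beta<1$ in (7), which holds precisely in the low-rate region.

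Put $r=2R$. By Lemma 3, it suffices to prove that the set (9) is $(r,2\epsilon)$-compatible. Define
$$Z_n(W)=-\tfrac1n\log P_{\rm e}(\mathcal C_n,W)-R.$$
We claim that, whenever $T_{XX'}\in\mathcal P(Q)$, $I(T_{XX'})\le r$ and $\delta>0$,
$$\mathbb P\{Z_n(W)\le D_1(T,W)+\delta\ \text{ or }\ Z_n(W')\le D_2(T,W')+\delta\}\to1.\tag{14}$$

Mixing $T$ with a small weight of $Q\times Q\times{\rm uniform}$ changes $D_1$ and $D_2$ arbitrarily little. We may therefore assume that $T$ is positive and $I(T_{XX'})<2R$. Choose joint types $P_n\to T_{XX'}$ with both marginals $Q_n$.

The events $\{\hat P_{\mathbf x_m\mathbf x_{m'}}=P_n\}$, for $m<m'$, are pairwise independent, because the probability of each is unchanged by conditioning on one of its codewords. The expected number that occur is $e^{n[2R-I(T_{XX'})+o(1)]}\to\infty$. By Chebyshev's inequality, one of them occurs with probability tending to one. Lemma 2 and $P_{\rm e}\ge P_{{\rm e}|m}/M$ now give (14).

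Apply (14) with $W'=W$, the symmetric $P$ of (7), and the minimizer of (8) at $s=\frac12$. It gives $\mathbb P\{Z_n(W)\le\Delta(r,W)+\delta\}\to1$. Moreover, $Z_n(W)$ is bounded, since $P_{\rm e}\ge\frac12(\min_{x,y}W(y|x))^n$. Hence, for every decoder,
$$\mathbb E[Z_n(W)-\Delta(r,W)]_+\to0.\tag{15}$$
If $W\in S_\epsilon$, then $\liminf\mathbb EZ_n(W)\ge\Delta(r,W)-\epsilon$ by Lemma 1(d). Together with (15), this yields
$$\limsup_{n\to\infty}\mathbb E[\Delta(r,W)-Z_n(W)]_+\le\epsilon.\tag{16}$$

Suppose that $W,W'\in S_\epsilon$ have an $(r,2\epsilon)$-conflict. By (13) and (14), there is $\delta>0$ such that
$$[\Delta(r,W)-Z_n(W)]_++[\Delta(r,W')-Z_n(W')]_+\ge2\epsilon+\delta$$
with probability tending to one. Taking expectations contradicts (16). This proves Theorem 1. ∎

## Appendix A

### Proof of Lemma 1

For $\beta\in[0,1]$, let $P^\beta$ minimize $\beta d_W(P)+I(P)$ over $\mathcal P(Q)$. By strict convexity it is unique, hence symmetric and continuous in $(\beta,W)$. It is positive, since entropy has infinite slope at the boundary. Lagrange multipliers and symmetry give $P^\beta(x,x')=a_xa_{x'}e^{-\beta d_W(x,x')}$.

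In particular, $R_{\rm x}=I(P^1)$ is continuous. It vanishes exactly when the matrix $e^{-d_W}$ has rank one, that is, when $d_W\equiv0$. This proves (a).

For $r=0$, part (b) holds with $P=Q\times Q$ and $\beta=0$. For $0<r<R_{\rm x}(W)$, choose $\beta\in(0,1)$ with $I(P^\beta)=r$. Every $P\ne P^\beta$ with $I(P)\le r$ satisfies
$$d_W(P)-d_W(P^\beta)>\frac{r-I(P)}\beta\ge r-I(P)\ge0.\tag{A.1}$$
So $P^\beta$ is the unique minimizer in (4), and uniqueness implies continuity in $W$. This proves (b).

Let $J(r)=\min\{d_W(P)+I(P):P\in\mathcal P(Q),\,I(P)\le r\}$. By (A.1), $J(r)=\Delta(r,W)+r>J(\infty)$ for $W\in\mathcal W_r$. Otherwise $J(r)=J(\infty)$. Recall that
$$E_{\rm r}(R,W)=\min_V\{D(V\|W|Q)+[I(Q,V)-R]_+\}.$$
Given $V$, let $T$ make $X$ and $X'$ conditionally i.i.d. given $Y$, with $T_{XY}=Q\times V$. Then $D_1(T,W)=D_2(T,W)$, and by (8),
$$D(V\|W|Q)+I(Q,V)=D_1(T,W)+I(T_{XX'})\ge J(\infty).\tag{A.2}$$
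Equality holds for $T^*(x,x',y)=a_xa_{x'}\sqrt{W(y|x)W(y|x')}$, with the coefficients $a_x$ of $P^1$. Consequently $E_{\rm r}(R,W)\ge J(\infty)-R$, with equality for $R\le R_{\rm c}:=I_{T^*}(X;Y)$. Data processing gives $R_{\rm c}\ge R_{\rm x}$. Since $E_{\rm ex}(R,W)=J(R)-R$, part (c) follows.

For (d), write $g(U)=\mathbb E_U\log W(Y|X)$. By [12, eqs. (23)–(25)], $E_{\rm trc}$ is the minimum of $D_1(T,W)+I(T_{XX'})-R$ subject to three constraints:

- $T_{XX'}\in\mathcal P(Q)$ and $I(T_{XX'})\le2R$;
- $g(T_{X'Y})\ge g(T_{XY})$;
- $g(T_{X'Y})\ge g(U)$ for every $U$ with marginals $Q$ and $T_Y$ and with $I_U(X;Y)\le R$.

The second constraint says that $D_1\ge D_2$, so (8) gives $E_{\rm trc}\ge J(2R)-R$. On $\mathcal W_{2R}$, this lower bound is $\Delta(2R,W)+R>E_{\rm r}$. The reverse inequality follows from (15), whose proof used only part (b).

Now let $W\notin\mathcal W_{2R}$. Jensen's inequality gives $E_{\rm trc}\ge E_{\rm r}$. If $R\ge R_{\rm c}$, then $E_{\rm r}$ equals the sphere-packing exponent, which no fixed-composition code exceeds [5, Chapter 10].

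If $R<R_{\rm c}$, note that the left side of (A.2) is $2I_U(X;Y)-H_U(Y)-g(U)$ for $U=Q\times V$. It is minimized by $T^*_{XY}$. Every $U$ with the same marginals and $I_U(X;Y)\le R$ therefore has $g(U)\le g(T^*_{XY})$. Thus $T^*$ meets all three constraints, and $E_{\rm trc}\le J(\infty)-R=E_{\rm r}$. ∎

## Appendix B

### Proof of Lemma 3

Let $S\subset\mathcal W_r$ be $(r,\epsilon)$-compatible. The inequalities (13) are strict, so we may take $S$ to be relatively closed.

**Step 1: square-root coordinates.** For a family $u=(u_x)_{x\in\mathcal X}$ of positive vectors in $\mathbb R^{\mathcal Y}$, put
$$W_u(y|x)=\frac{u_x(y)^2}{\|u_x\|^2},\qquad z_{xx'}=\langle u_x,u_{x'}\rangle.$$
Define
$$F(u)=\max_{P\in\mathcal P(Q):\,I(P)\le r}\mathbb E_P\log z=-\Delta(r,W_u)+2\sum_xQ(x)\log\|u_x\|.$$
Suppose that $W_u\in\mathcal W_r$, and let $P$ be the maximizer. Absorbing the norms into the coefficients in (7) gives $P(x,x')=a_xa_{x'}z_{xx'}^\beta$.

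We claim that every positive $\tilde u$, with inner products $\tilde z$, satisfies
$$F(\tilde u)\le F(u)+\mathbb E_P[\tilde z/z]-1.\tag{B.1}$$
For $r=0$, this follows from $\log t\le t-1$. For $r>0$, we have $\beta>0$. Any feasible $P'$ has the same marginals as $P$, and $H(P')\ge H(P)$. Hence
$$
\begin{aligned}
\beta\,(\mathbb E_{P'}\log\tilde z-\mathbb E_P\log z)&=\mathbb E_{P'}\log[P(\tilde z/z)^\beta]+H(P)\\
&\le\mathbb E_{P'}\log\frac{P(\tilde z/z)^\beta}{P'}\\
&\le\log\mathbb E_P[(\tilde z/z)^\beta]\le\beta\log\mathbb E_P[\tilde z/z].
\end{aligned}
$$
The last two steps use Jensen's inequality, and (B.1) follows.

**Step 2: a necessary condition for compatibility.** Suppose also that $W_{u+v},W_{u-v}\in S$. Among the $T$ with $T_{XX'}=P$, none is a conflict. The minimax theorem and (8), with $s=(1+\sigma)/2$, therefore give
$$\max_{|\sigma|\le1}\Big\{\tfrac{1+\sigma}2F(u+v)+\tfrac{1-\sigma}2F(u-v)-\Phi(\sigma,v)\Big\}\ge-\epsilon,$$
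where
$$\Phi(\sigma,v)=\sum_{x,x'}P(x,x')\log\sum_y[u_x(y)+v_x(y)]^{1+\sigma}[u_{x'}(y)-v_{x'}(y)]^{1-\sigma}.$$
The row norms have cancelled because $P\in\mathcal P(Q)$. Define
$$b(v)=\mathbb E_P\frac{\langle v_X,u_{X'}\rangle}{z_{XX'}},\qquad \kappa(v)=\mathbb E_P\frac{\langle v_X,v_{X'}\rangle}{z_{XX'}},\qquad w_{xx'}=\frac{\langle v_x,u_{x'}\rangle-\langle u_x,v_{x'}\rangle}{z_{xx'}}.$$
By (B.1) and the symmetry of $P$, we have $F(u\pm v)\le F(u)\pm2b(v)+\kappa(v)$. Thus
$$\max_{|\sigma|\le1}h(\sigma,v)\ge-\epsilon,\qquad h(\sigma,v):=F(u)+2\sigma b(v)+\kappa(v)-\Phi(\sigma,v).\tag{B.2}$$

**Step 3: second-order expansion.** All error terms in this step are locally uniform in $u$. Symmetry gives $\mathbb E_Pw=0$, so
$$h(0,v)=\kappa(v)-\mathbb E_P\log\Big(1+w_{XX'}-\frac{\langle v_X,v_{X'}\rangle}{z_{XX'}}\Big)=2\kappa(v)+\tfrac12\mathbb E_Pw^2+O(\|v\|^3).$$
Also, $h(\sigma,0)$ is even in $\sigma$. Hence $h$ and its gradient vanish at the origin, and
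$$h(\sigma,v)=2\kappa(v)+\tfrac12\mathbb E_Pw^2+\sigma\ell(v)-\tfrac12A\sigma^2+O(|\sigma|^3+\|v\|^3)$$
for a linear form $\ell$ and $A=\partial_\sigma^2\Phi(0,0)$.

The derivative $\partial_\sigma^2\Phi$ is a $P$-average of variances of $\log[(u_x+v_x)/(u_{x'}-v_{x'})]$ under positive distributions on $\mathcal Y$. Since $P$ is positive and the $u_x$ are not all proportional, it is bounded below by a positive constant for $|\sigma|\le1$ and small $v$. As $\partial_\sigma h(0,v)=O(\|v\|)$, the maximizing $\sigma$ in (B.2) is $O(\|v\|)$. Therefore
$$\max_{|\sigma|\le1}h(\sigma,v)\le q_u(v)+O(\|v\|^3),\qquad q_u(v):=2\kappa(v)+\tfrac12\mathbb E_Pw^2+\frac{\ell(v)^2}{2A}.\tag{B.3}$$
The quadratic form $q_u$ is continuous in $u$, by Lemma 1(b).

**Step 4: $q_u$ is negative definite on a subspace of dimension $\nu$.** Map each nonnegative unit vector $e\in\mathbb R^{\mathcal Y}$ to the normalization of $\sum_xa_x\langle e,u_x\rangle^{\beta-1}u_x$. By Brouwer's theorem, this map has a fixed point $e$. Write
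$$u_x=c_x(e+\xi_x),\qquad c_x>0,\quad \xi_x\perp e,$$
and put $\tilde a_x=a_xc_x^\beta$. The fixed-point property says that $\sum_x\tilde a_x\xi_x=0$.

Consider the symmetric matrix
$$G=\mathbb E_P\big[u_Xu_{X'}^{\mathsf T}/z_{XX'}\big].$$
Let $k=|\mathcal Y|-1$. Choose an orthonormal basis $f_0,\dots,f_{k-1}$ of $e^\perp$ that diagonalizes the quadratic form of $G$ on $e^\perp$, and put $\lambda_i=f_i^{\mathsf T}Gf_i$. With $t_{xx'}=\langle\xi_x,\xi_{x'}\rangle$, we have $z_{xx'}=c_xc_{x'}(1+t_{xx'})$, so $t_{xx'}>-1$. Then
$$\sum_i\lambda_i=\sum_{x,x'}\tilde a_x\tilde a_{x'}\,t_{xx'}(1+t_{xx'})^{\beta-1}<\sum_{x,x'}\tilde a_x\tilde a_{x'}\,t_{xx'}=\Big\|\sum_x\tilde a_x\xi_x\Big\|^2=0.\tag{B.4}$$
The inequality holds because $\beta<1$ implies $t(1+t)^{\beta-1}<t$ for every nonzero $t>-1$, and some $t_{xx}$ is nonzero.

Now take $v_x=Bu_x$, where $B=\sum_{i,j}B_{ij}f_if_j^{\mathsf T}$ is symmetric. Then $w\equiv0$ and
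$$\kappa(v)={\rm tr}(B^2G)=\tfrac12\sum_{i,j}(\lambda_i+\lambda_j)B_{ij}^2.$$
For each residue $j$ modulo $k$, (B.4) gives $\sum_i(\lambda_i+\lambda_{j-i})<0$. So some pair $\{i,j-i\}$, with equal indices allowed, has $\lambda_i+\lambda_{j-i}<0$. Different residues give different pairs.

The symmetric matrices supported on these $k$ pairs form a $k$-dimensional space, and $\kappa(Bu)<0$ for each nonzero $B$ in it. In particular, $B\mapsto Bu$ is injective on this space. Imposing the single linear condition $\ell(v)=0$ leaves a subspace $\mathcal L$ of dimension $k-1=\nu$, on which $q_u=2\kappa$ is negative definite.

**Step 5: dimension and volume.** This step follows the idea used for optimal transport plans in [11]. Fix $u^\circ$ with $W_{u^\circ}\in\mathcal W_r$, and let $\mathcal L$ be its subspace from Step 4. Write $v^\perp$ for the component of $v$ orthogonal to $\mathcal L$. There are $c,C>0$ such that
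$$q_{u^\circ}(v)\le-2c\|v\|^2+C\|v^\perp\|^2\quad\text{for all }v.$$
By continuity and (B.3), $\max_\sigma h\le-c\|v\|^2+C\|v^\perp\|^2$ for $u$ near $u^\circ$ and small $v$.

Let $\hat S=\{u:W_u\in S\}$, and let $\mathcal U$ be a small ball around $u^\circ$, chosen independently of $S$ and $\epsilon$. Given $u',u''\in\hat S\cap\mathcal U$, apply (B.2) with $u=(u'+u'')/2$ and $v=(u'-u'')/2$. We obtain
$$c\|u'-u''\|^2\le C\|(u'-u'')^\perp\|^2+4\epsilon.\tag{B.5}$$

If $\epsilon=0$, then (B.5) makes $\hat S\cap\mathcal U$ a Lipschitz image of a subset of $\mathcal L^\perp$. Countably many such balls cover $\hat S$, so $\dim_{\rm H}\hat S\le|\mathcal X||\mathcal Y|-\nu$. The diffeomorphism $u\mapsto(W_u,(\|u_x\|)_x)$ carries $\hat S$ onto $S\times(0,\infty)^{\mathcal X}$. The dimension of this product is at least $\dim_{\rm H}S+|\mathcal X|$ [6, Chapter 7]. Hence $\dim_{\rm H}S\le N-\nu$.

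For general $\epsilon$, (B.5) shows that every slice of $\hat S\cap\mathcal U$ parallel to $\mathcal L$ has diameter at most $2\sqrt{\epsilon/c}$. By Fubini's theorem, $\hat S\cap\mathcal U$ has measure $O(\epsilon^{\nu/2})$. Finitely many balls cover the compact set $\{u:W_u\in K,\ 1\le\|u_x\|\le2\text{ for all }x\}$, and the volume bound follows. ∎

## Appendix C

### Proof of Theorem 2

We first show that expurgation cannot remove all pairs of codewords whose joint type is near a given $P$ with $I(P)<R$. The exposure argument is in the style of Kleitman and Winston [8].

**Lemma 4.** *Let $P\in\mathcal P(Q)$, $I(P)<R$ and $\tau,\gamma>0$. In an admissible ensemble, for large $n$ and with probability at least $1-e^{-M}$, every set of at least $\gamma M$ messages contains $m\ne m'$ with $\|\hat P_{\mathbf x_m\mathbf x_{m'}}-P\|\le\tau$.*

*Proof.* Let $\mu$ be uniform on $\mathcal T(Q_n)$, and let $\mathcal N(\mathbf x)=\{\mathbf x':\|\hat P_{\mathbf x\mathbf x'}-P\|\le\tau\}$. Fix $R'$ with $I(P)<R'<R$. We claim that, for large $n$,
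$$\mu(\mathcal A)\ge1/n\ \Longrightarrow\ \mu(\mathcal N(\mathbf x)\cap\mathcal A)\ge e^{-nR'}\text{ for some }\mathbf x\in\mathcal A.\tag{C.1}$$

Such a set $\mathcal A\subseteq\mathcal T(Q_n)$ has $Q^n(\mathcal A)\ge e^{-o(n)}$. By the blowing-up lemma [5, Lemma 5.4], a Hamming neighborhood $\mathcal A^+$ of radius $o(n)$ has $Q^n(\mathcal A^+)\to1$, uniformly in $\mathcal A$. A pair drawn from $P^n$ is therefore typical and lies in $\mathcal A^+\times\mathcal A^+$ with probability tending to one. So there are at least $e^{nH(P)-o(n)}$ such pairs.

Move both members of each pair to nearest points of $\mathcal A$. This map is at most $e^{o(n)}$-to-one and changes the joint type by $o(1)$. Hence
$$\sum_{\mathbf x\in\mathcal A}\mu(\mathbf x)\,\mu(\mathcal N(\mathbf x)\cap\mathcal A)\ge e^{-nI(P)-o(n)},$$
which proves (C.1).

Fix a set of $k\ge\gamma M$ messages, and list their codewords in order of drawing as $\mathbf x_1,\dots,\mathbf x_k$. Put
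$$\mathcal U_j=\mathcal T(Q_n)\setminus\bigcup_{i<j}\mathcal N(\mathbf x_i),\qquad \mathcal A_j=\{\mathbf x\in\mathcal U_j:\ \mu(\mathcal N(\mathbf x)\cap\mathcal U_j)<e^{-nR'}\}.$$
By (C.1), $\mu(\mathcal A_j)<1/n$. Given the earlier words, the event $\mathbf x_j\in\mathcal A_j$ thus has probability at most $2/n$.

If the set contains no pair of the required kind, then $\mathbf x_j\in\mathcal U_j$ for every $j$. Each index with $\mathbf x_j\notin\mathcal A_j$ reduces $\mu(\mathcal U_j)$ by at least $e^{-nR'}$. There are at most $e^{nR'}\le k/2$ such indices. The probability of this outcome is therefore at most $2^k(2/n)^{k/2}$. A union bound over the sets of messages gives $4^M(2/n)^{\gamma M/2}\le e^{-M}$. ∎

Apply the Borel–Cantelli lemma to a countable dense set of triples $(P,\tau,\gamma)$. Almost surely, for every triple, the conclusion of Lemma 4 holds for all large $n$. Fix such a realization. By Lemma 3, it suffices to show that $S_\epsilon$ is $(R,\epsilon)$-compatible.

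Suppose that $W,W'\in S_\epsilon$ have a conflict $T$. As in Section 5, we may assume that $T$ is positive and that $P=T_{XX'}$ has $I(P)<R$. Call a message *good for $W$* if $P_{{\rm e}|m}\le3P_{\rm e}$ in the subcode used over $W$. At least two thirds of that subcode is good. By (11), (13) and Lemma 1(c), there is $\delta>0$ such that, for large $n$, messages $m$ good for $W$ and $m'$ good for $W'$ satisfy
$$P_{{\rm e}|m}(W)<e^{-n[D_1(T,W)+\delta]},\qquad P_{{\rm e}|m'}(W')<e^{-n[D_2(T,W')+\delta]}.\tag{C.2}$$

In case (a), both channels use the same subcode, and at least a third of its messages are good for both. By Lemma 4, two of these have joint type within any prescribed $\tau$ of $P$. Lemma 2 then contradicts (C.2).

In case (b), the two subcodes may differ. Lemma 4 gives a pair $(\mathbf x,\mathbf x')$ good for $W$ in the first, and a pair $(\tilde{\mathbf x},\tilde{\mathbf x}')$ good for $W'$ in the second. Their joint types $P_n$ and $\tilde P_n$ are within $\tau$ of $P$. Choose a joint type $T_n$ close to $T$ with $XX'$-marginal $P_n$. Fix $y_0\in\mathcal Y$, and put
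$$\tilde T_n(x,x',y)=T_n(x,x',y)+[\tilde P_n(x,x')-P_n(x,x')]\,\mathbb 1\{y=y_0\}.$$
For small $\tau$, this is a joint type close to $T$ with $XX'$-marginal $\tilde P_n$. It has exactly the same $XY$- and $X'Y$-marginals as $T_n$, because $P_n$ and $\tilde P_n$ have equal marginals.

Suppose that $g_n(T_{n,X'Y})\ge g_n(T_{n,XY})$. When $\mathbf x$ is sent, every $\mathbf y$ that completes $(\mathbf x,\mathbf x')$ to type $T_n$ causes an error with probability at least $\frac12$. Under $W$, these outputs have probability at least $2e^{-n(D_1+\delta)}$, contradicting the first bound in (C.2). If the metric inequality is reversed, the same argument with $\tilde{\mathbf x}'$, $\tilde T_n$ and $W'$ contradicts the second bound. ∎

## Appendix D

### Proof of Theorem 3

Fix a coding scheme and $\epsilon>0$, and let $S$ be the set in (12). Each function $\frac1n\log P_{{\rm e}|m}$ is 1-Lipschitz in $\log W$ for the maximum norm, and so is $\frac1n\log P_{\rm e}$. Hence $S$ is relatively closed.

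Take a dense sequence $W_1,W_2,\dots$ in $S$. Set aside every message with $P_{{\rm e}|m}(W_j)>2^{j+1}P_{\rm e}(W_j)$ for some $j$, leaving the decoder unchanged. At least half of the messages remain. Their maximal error probability has exponent at least $E(0^+,W)-\epsilon$ at each $W=W_j$, and hence throughout $S$.

We next use the Ramsey argument of Komlós [9], which was applied to zero-rate converses in [3], [10]. Fix $\tau>0$ and an integer $k$. For large $n$, Ramsey's theorem gives $2k$ remaining codewords whose joint types $\hat P_{\mathbf x_i\mathbf x_j}$, for $i<j$, are all within $\tau$ of one distribution $P'$.

Let $A_t$ and $B_t$ be the empirical distributions of the $t$-th letters of the first $k$ and the last $k$ words. The average of $A_t\times B_t$ over $t$ is $P'+O(\tau)$. The averages of $A_t(x)^2$ and $B_t(x)^2$ are both $P'(x,x)+O(\tau+1/k)$. It follows that
$$\frac1n\sum_t\|A_t-B_t\|^2=O(\tau+1/k),\qquad P'=\frac1n\sum_tA_t\times A_t+O\big(\sqrt{\tau+1/k}\big).$$
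Let $\tau\to0$ and $k\to\infty$. Along a subsequence, some pairs of remaining codewords have joint types converging to a point $P$ of the compact set $\mathcal K={\rm conv}\{Q\times Q\}$, where $Q$ ranges over all input distributions. By Lemma 2, for all $W,W'\in S$ and all $T$ with $T_{XX'}=P$,
$$D_1(T,W)\ge E(0^+,W)-\epsilon\quad\text{or}\quad D_2(T,W')\ge E(0^+,W')-\epsilon.\tag{D.1}$$

Suppose now that the theorem fails for some $\eta$. There are then $\epsilon_j\to0$, sets $S^j$ of volume greater than $\eta$, and $P_j\in\mathcal K$ satisfying (D.1). Choose a compact $K\subset\mathcal W$ of volume greater than $1-\eta/2$ on which $E(0^+,W)>0$.

Along a subsequence, $P_j\to P\in\mathcal K$, and $S^j\cap K$ converges in the Hausdorff metric to a compact set $S^*$. Every neighborhood of $S^*$ eventually contains $S^j\cap K$, so ${\rm vol}(S^*)\ge\eta/2$. By continuity, $S^*$ and $P$ satisfy (D.1) with $\epsilon=0$.

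Write $P=\sum_i\pi_iQ^i\times Q^i$ as a finite sum with all $\pi_i>0$. Taking $W'=W$ in (D.1), with the minimizer of (8) at $s=\frac12$, gives $d_W(P)\ge E(0^+,W)$. Thus every $Q^i$ attains $E(0^+,W)$ for every $W\in S^*$.

The real-analytic function $d_W(Q^i\times Q^i)-d_W(Q^j\times Q^j)$ therefore vanishes on a set of positive volume, and so on all of $\mathcal W$. The functions $W\mapsto d_W(x,x')$, for unordered pairs of distinct letters, are linearly independent: only $d_W(x,x')$ has a nonzero mixed derivative in rows $x$ and $x'$. Hence
$$Q^i(x)Q^i(x')=Q^j(x)Q^j(x')\quad\text{for all }x\ne x'.$$
A maximizer has at least two letters in its support, so these products determine the support. On three or more letters they determine the distribution. On two letters, a maximizer is uniform. All the $Q^i$ therefore equal one distribution $Q$, and $P=Q\times Q$.

Restrict the channels of $S^*$ to the support of $Q$. For these restrictions, $\Delta(0,W)=E(0^+,W)>0$. By (D.1), they form a $(0,0)$-compatible subset of $\mathcal W_0$ for that input alphabet. Lemma 3 and Fubini's theorem give ${\rm vol}(S^*)=0$, a contradiction. ∎

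## Appendix E

### Proof of Proposition 1

Let $\mathcal X=\{0,1\}$ and $L(y)=W_0(y|1)/W_0(y|0)$. This function is not constant. Let $\mathcal M$ be the set of $W\in\mathcal W$ with
$$W(y|1)\propto W(y|0)L(y)^\lambda\quad\text{for some }\lambda>0.$$
It is a smooth manifold through $W_0$, parametrized by $W(\cdot|0)$ and $\lambda$. Its dimension is $|\mathcal Y|$, and its codimension is $\nu$.

Two words of equal composition have the same number $j\le n/2$ of positions of kinds $(0,1)$ and $(1,0)$. For any $\lambda>0$, the Chernoff bound shows that their pairwise error probability under $\phi$, over $W$, is at most $e^{-2j\tilde d(W,\lambda)}$, where
$$\tilde d(W,\lambda)=-\tfrac12\log\Big[\sum_yW(y|0)L(y)^{\lambda/2}\sum_yW(y|1)L(y)^{-\lambda/2}\Big].$$
By the Cauchy–Schwarz inequality, $\zeta(W,\lambda)=d_W(0,1)-\tilde d(W,\lambda)$ is nonnegative. It vanishes when $W\in\mathcal M$ has parameter $\lambda$. Since $\zeta$ is smooth, a channel near $W_0$ at distance $t$ from $\mathcal M$ has $\zeta=O(t^2)$ for a suitable $\lambda$. A pair of joint type $P$ then has error probability at most $e^{-n[d_W(P)-\zeta]}$.

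There are at most $n+1$ joint types with both marginals $Q_n$. By Markov's inequality, with probability tending to one, the number of pairs of each type $P$ is at most $n^2$ times its mean $e^{n[2R-I(P)]+o(n)}$. In particular, no pair has $I(P)>2R+o(1)$. The union bound and Appendix A give
$$E^\phi_{\rm trc}(R,W)\ge J(2R)-R-\zeta=E_{\rm trc}(R,W)-O(t^2).$$
Near $W_0$, the set $S_0$ therefore contains $\mathcal M$, and $S_\epsilon$ contains a tube around $\mathcal M$ of radius proportional to $\sqrt\epsilon$. The volume of this tube is of order $\epsilon^{\nu/2}$. ∎

## References

[1] A. Barg and G. D. Forney, Jr., "Random codes: minimum distances and error exponents," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[2] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] M. Bondaschi and M. Dalai, "A revisitation of low-rate bounds on the reliability function of discrete memoryless channels for list decoding," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

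[4] I. Csiszár and J. Körner, "Graph decomposition: a new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[6] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, 2003.

[7] W. Huleihel, N. Weinberger and N. Merhav, "Erasure/list random coding error exponents are not universally achievable," arXiv:1410.7005.

[8] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[9] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, 1990.

[10] V. M. Blinovsky, "Error probability exponent of list decoding at low rates," *Probl. Inf. Transm.*, vol. 37, 2001.

[11] R. J. McCann, B. Pass and M. Warren, "Rectifiability of optimal transportation plans," *Canad. J. Math.*, vol. 64, 2012.

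[12] N. Merhav, "Error exponents of typical random codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018. Numbering follows arXiv:1708.07301.

[13] S. A. Moeini, M. Dalai and A. Guillén i Fàbregas, "The expurgated error exponent is not universally achievable," preprint, 2026.

[14] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. II," *Inf. Control*, vol. 10, 1967.

[15] A. Somekh-Baruch, J. Scarlett and A. Guillén i Fàbregas, "Generalized random Gilbert–Varshamov codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1805.02515.

[16] R. Tamir (Averbuch) and N. Merhav, "The MMI decoder is asymptotically optimal for the typical random code and for the expurgated code," arXiv:2007.12225, 2020.

[17] R. Tamir and N. Merhav, "Universal decoding for the typical random code and for the expurgated code," *IEEE Trans. Inf. Theory*, vol. 68, 2022.
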